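# Order-Optimal Noise for Private Federated FFA-LoRA with Secret Gaussian Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

Random sketching compresses low-rank adapters in federated learning, and a secret sketch also adds privacy. Suppose that N of C clients take part in each of T rounds. Each clips a d×r adapter at norm τ, sketches it to b rows, and adds Gaussian noise of variance σ². A recent analysis of the Sketched Gaussian Mechanism on Matrix (SGMM) permits a signal-to-noise ratio $S=N\tau^2/\sigma^2$ of order $C\sqrt{b/T}$, up to rank and logarithmic factors. That analysis does not account for the information that clients recover by de-sketching and then transmit again.

We determine the largest ratio at which SGMM-FFA-LoRA is private for all losses, against an observer who sees only the aggregated sketches. Fix ε ≤ 1 and δ ≤ 1/2, and assume r ≤ b ≤ d, b ≳ ln³T and (N/C)²T ≳ 1. Up to constants, the answer is

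$$\frac{C^2}{T}+\sqrt{\frac bT}+\ln\Big(1+C\sqrt{\frac bT}\Big).$$

The previously stated rate survives only inside a logarithm, and the rank plays no role. The earlier guarantee fails even for least-squares losses. Under the same conditions, the vector algorithm Fed-SGM with gradient descent and a fixed initialization has the same threshold without the logarithmic term.

## 1 Introduction

Low-Rank Adaptation (LoRA) (Hu et al., 2022) fine-tunes a large model through a product BA of two thin matrices. It suits federated learning (FL), where clients have limited memory and bandwidth. FFA-LoRA (Sun et al., 2024) freezes A, so only B has to be transmitted and protected. The usual protection is client-level differential privacy (DP) (Dwork et al., 2006), obtained by clipping and adding Gaussian noise.

Sketching can help with both communication and privacy. An observer who does not know a Gaussian sketching matrix sees the signal only as a small change of covariance. Li et al. (2025) apply this fact to vectors in their algorithm Fed-SGM. The paper *Sketched Gaussian Mechanism on Matrix for Private Federated LoRA*, cited below as [SGMM], applies it to adapters. With q = N/C and ε ≲ q√T, its Theorem 3.2 states that T rounds of SGMM-FFA-LoRA are (ε,δ)-DP when

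$$\sigma^2\gtrsim\frac{q\tau^2\sqrt{rT}\,\ln(2qT/\delta)}{\sqrt b\,\epsilon}.\tag{1}$$

We ask how small the noise can really be. The difficulty is that clients must know the sketch in order to train. The model they recover contains more information about any one client than the observer has, and every later cohort transmits a function of that model. Conditionally on what the observer has seen, changing one client can therefore change the messages of all clients. The composition argument behind (1) omits this effect.

In this paper we find the required noise up to factors depending only on (ε,δ). We assume r ≤ b ≤ d, that b is at least polylogarithmic in T, and that q²T exceeds a constant. We use a threat model favorable to (1): the sketches, cohorts, individual messages and models all stay hidden.

The lower bound constructs smooth losses under which the adapter runs a counter. The counter accumulates evidence about one client and reveals it through the norm of the aggregate. The upper bound shows that de-sketching makes the adapter forget its past within $e^{O(S)}$ rounds, even conditionally on the transcript. The two bounds meet at the logarithmic term of the threshold. They show that (1) is false in general, and that it becomes true when a multiple of Nτ² is added to it.

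Section 2 gives three estimates for a single round. Section 3 states the thresholds for SGMM-FFA-LoRA and Fed-SGM. Section 4 gives a least-squares counterexample to (1), and Section 5 concludes. Related work is in Appendix A and the remaining proofs are in Appendix B.

## 2 Privacy of One Round of SGMM

We write ‖·‖ for the Euclidean or Frobenius norm, and TV for half the L¹ distance between probability measures.

**Definition 2.1.** Datasets D and D′ are neighbors if they differ in the data of one client, called the *target*. A mechanism 𝓜 is (ε,δ)-DP if $\mathbb P(\mathcal M(D)\in E)\le e^\epsilon\,\mathbb P(\mathcal M(D')\in E)+\delta$ for all neighbors and all events E.

**Definition 2.2 (SGMM with unit noise).** On input $x\in\mathbb R^{d\times r}$, the mechanism outputs Y = Rx + ξ. Here $R\in\mathbb R^{b\times d}$ and $\xi\in\mathbb R^{b\times r}$ have independent centered Gaussian entries, of variance 1/b and 1 respectively.

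Let $Q_x$ be the law of (R,Y), let $P_x$ be the law of Y, and put $\Lambda_x=dP_x/dP_0$. Let $H_{x,y}$ be the conditional law of R given Y = y.

### 2.1 Known and hidden sketches

**Lemma 2.1.** If k ≥ 1 and k‖x−x′‖ ≤ 1/11, then
$$\|dQ_x/dQ_{x'}-1\|_{L^k(Q_{x'})}\le 11k\|x-x'\|.$$

**Lemma 2.2.** If ‖x‖², ‖x′‖² ≤ S, k ≥ 1 and 33kS ≤ √b, then
$$\|\Lambda_x-\Lambda_{x'}\|_{L^k(P_0)}\le 12k\sqrt{S/b}\,\|x-x'\|.$$

**Remark 2.1.** The factor $\sqrt{S/b}$ is the gain from hiding the sketch for one round. It is the phenomenon studied in Section 2 of [SGMM]. The difficulty described above arises only across rounds.

### 2.2 The de-sketched state

Clients compute $R^\top Y$. Given Y = y, the observer's uncertainty about this state is described by $H_{x,y}$.

**Lemma 2.3.** Suppose ‖x‖², ‖x′‖² ≤ S ≤ b and $\|y\|_{\rm op}\le3\sqrt b$. With $\beta=\tfrac12e^{-244S}$,
$$\mathrm{TV}(H_{x,y},H_{x',y})\le\varrho(x,x'):=\min\{8\|x-x'\|,\ 1-\beta\}.$$

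## 3 Application to Federated Algorithms

There are C ≥ 2 clients. Each round uses a fresh uniform cohort $\mathcal C_t$ of size N, and q = N/C. Throughout, 1 ≤ r ≤ b ≤ d, 0 < ε ≤ 1 and 0 < δ ≤ 1/2.

### 3.1 SGMV/SGMM-FFA-LoRA

The base weights $W_0$ and the frozen factor $A_0$ are fixed and public, and $A_0$ has full row rank. Starting from an adapter θ, client c takes one or more local SGD steps with learning rate $\eta_{\rm loc}>0$ and clips the result at norm τ. Call the outcome $g_c(\theta)$. Clients use fresh randomness and keep no other state.

Algorithm 1 of [SGMM] is then the recursion, with θ₀ = 0,

$$x_t=\frac1N\sum_{c\in\mathcal C_t}g_c(\theta_{t-1}),\qquad Y_t=R_tx_t+\frac{\sigma}{\sqrt N}\,\xi_t,\qquad\theta_t=R_t^\top Y_t.\tag{2}$$

The pairs $(R_t,\xi_t)$ are independent copies of (R,ξ). The vectorized variant SGMV is the case of one column of length dr.

The observer sees only the *transcript* $(Y_1,\dots,Y_T)$. Define

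$$S=\frac{N\tau^2}{\sigma^2},\qquad\Psi(u)=\frac{C^2}{u}+\sqrt{\frac bu}+\ln\Big(1+C\sqrt{\frac bu}\Big).$$

The function Ψ is decreasing, and Ψ(λu) ≥ Ψ(u)/λ for λ ≥ 1. All our attacks threshold the energy $\mathcal E=\sum_t\|Y_te_1\|^2$ of the first column.

**Theorem 3.1 (Client-level privacy).** There are absolute constants c₁, c₂ > 0 with the following property. Suppose q²T ≥ 1 and $b\ge c_1\ln^3(2T/(\epsilon\delta))$. For arbitrary losses, the transcript of (2) is (ε,δ)-DP if
$$S\le c_2\,\Psi\big(T\ln^2(e/\delta)/\epsilon^2\big).$$

**Theorem 3.2 (Matching attack).** For every γ > 0 there is a K with the following property. Suppose q²T ≥ K, b ≥ K and S ≥ KΨ(T). Then there are neighboring datasets with smooth losses that a threshold test on 𝓔 distinguishes with both error probabilities at most γ.

Let $\sigma_*^2$ be the infimum of the variances at which the transcript is (ε,δ)-DP for all smooth losses. A test with errors at most 1/10 rules out (ε,δ)-DP, since 0.9 > e/10 + 1/2. The two theorems therefore give the following.

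**Corollary 3.3.** Suppose q²T and $b/\ln^3(2T/(\epsilon\delta))$ exceed an absolute constant. Then, up to absolute constants,
$$\frac{N\tau^2}{\Psi(T)}\ \lesssim\ \sigma_*^2\ \lesssim\ \frac{\ln^2(e/\delta)}{\epsilon^2}\cdot\frac{N\tau^2}{\Psi(T)}.$$

**Remark 3.1 (Repairing (1)).** Since 1/ln(1+z) ≤ 1 + 1/z, under the hypotheses of Theorem 3.1 it suffices to take
$$\sigma^2\gtrsim N\tau^2+\frac{q\tau^2\sqrt T\,\ln(e/\delta)}{\sqrt b\,\epsilon}.$$
Once the first term is added, the factor √r and the T inside the logarithm of (1) can be dropped.

**Remark 3.2 (When secrecy does not help).** If T ≤ C²/ln C and b ≤ C⁴/T, then Ψ(T) ≤ 4C²/T. For fixed (ε,δ), Corollary 3.3 then gives $\sigma_*^2\asymp q^2T\tau^2/N$. This is the usual calibration of the subsampled Gaussian mechanism with no sketch. For example, when T ≤ C, secrecy gains at most a constant factor unless b exceeds C³.

**Remark 3.3 (Scope).** Theorem 3.2 also applies to any better-informed observer. Its losses depend on the public hyperparameters and may be nonconvex, with no uniform bound on their curvature. Theorem 3.1 protects the transcript only, and does not cover release of the de-sketched model.

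We outline the proofs, which are in Appendices B.2 and B.3.

For privacy, the first two terms of Ψ come from revealing the sketches and from letting the whole cohort change, respectively. For the third, let $\Delta_t$ be the TV distance between the observer's posteriors of $\theta_t$ under D and D′. Lemma 2.3 contracts this distance, and Lemma 2.2 limits how much conditioning on $Y_t$ can expand it. Along typical transcripts this gives $\Delta_t\lesssim e^{O(S)}/C$. Each round then has privacy loss of order $Se^{O(S)}/(C\sqrt b)$.

For the attack, the position of the adapter's largest coordinate stores a number in {1,…,m}, which is reliable once S ≳ ln m. Clients transmit the two adjacent positions with equal weight, so the stored number performs a random walk. The target tilts the walk slightly. The walk magnifies this tilt by a factor of order m, and the clients encode its position in the norm of their messages. A counter with $m\le5+C\sqrt{b/T}$ suffices.

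### 3.2 Fed-SGM

Fed-SGM (Li et al., 2025) sketches updates instead of parameters. Here r = 1, and $g_c(\theta)$ is the clipped sum of the negative local gradients. With gradient descent as the global optimizer and a fixed initial point, the last equation of (2) becomes

$$\theta_t=\theta_{t-1}+\lambda R_t^\top Y_t\tag{3}$$

for a step size λ > 0. This state does not forget, and the logarithmic term disappears.

**Theorem 3.4.** Theorems 3.1 and 3.2 and Corollary 3.3 hold for (3), under the same hypotheses, with Ψ replaced by $\Psi_0(u)=C^2/u+\sqrt{b/u}$. In particular, under the hypotheses of Corollary 3.3 and for fixed (ε,δ),
$$\sigma_*^2\asymp\tau^2\min\big\{q^2T/N,\ N\sqrt{T/b}\big\}.$$

The second branch is C times the quantity $q\tau^2\sqrt{T/b}$, which Li et al. (2025, Section 3.1) state is sufficient up to a logarithm.

## 4 A Least-Squares Example

From now on we rescale so that σ² = N and τ² = S. Each client holds one example. Any function f of the adapter B is a loss on the weights $W=W_0+BA_0$, namely $f((W-W_0)A_0^+)$, where $A_0^+$ is the pseudoinverse.

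**Proposition 4.1.** Let K ≥ 1. Suppose min{T,b,S} ≥ KC and $S\ge K\sqrt{b/T}$. Then there are neighboring datasets with least-squares losses for which a threshold test on the energy 𝓔 of (2) has both errors at most 14/√K.

*Proof.* Give ordinary clients the loss $\frac1{2\eta_{\rm loc}}\sum_{(i,j)\ne(1,1)}B_{ij}^2$. Give the target the loss $\frac1{2\eta_{\rm loc}}\|B-\sqrt S\,u^*e_1e_1^\top\|^2$, where $u^*=1$ under D and $u^*=0$ under D′.

Then $x_t=\sqrt S\,u_te_1e_1^\top$ with $|u_t|\le1$. Let $I_t$ indicate that the target is sampled, and put $w_t=(\theta_t)_{11}/\sqrt S$. We have
$$u_t-u^*=(1-I_t/N)\big(\mathrm{clip}_{[-1,1]}(w_{t-1})-u^*\big).$$

Given $u_t$, the variable $w_t$ has mean $u_t$ and variance at most 2/b + 1/S. Also $\mathbb E(1-I_t/N)^2\le1-1/C$. Hence, for t ≥ 2,
$$\mathbb E(u_t-u^*)^2\le(1-1/C)\big[\mathbb E(u_{t-1}-u^*)^2+2/b+1/S\big].$$
Since $(u_1-u^*)^2\le1$, the average of these quantities over t is at most C/T + C(2/b + 1/S) ≤ 4/K. Therefore $\mathbb E|T^{-1}\sum_tu_t^2-u^*|\le4/\sqrt K$.

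Given the past and $u_t$, the variable $\|Y_te_1\|^2$ has mean $b+Su_t^2$ and variance at most 4b + 4S²/b. So (𝓔−bT)/(ST) differs from $T^{-1}\sum_tu_t^2$ by a martingale sum of variance at most 8/K². Its L¹ distance from $u^*$ is thus at most 7/√K. Threshold at 1/2 and apply Markov's inequality. ∎

**Counterexample to (1).** Fix r, ε and δ. Take N = ⌈√C⌉, T = C², b = C⁴ and d ≥ b, and let C → ∞. Then q√T → ∞, and equality in (1) gives S ≍ C²/ln C. Proposition 4.1 applies with K ≍ C/ln C, so the observer identifies the dataset with probability tending to one.

Thus Theorem 3.2 of [SGMM] fails for every choice of its constants. So does its Theorem 3.1 on SGMV, by the one-column case. In this example Ψ(T) ≍ C, so least squares already attains the worst-case threshold.

## 5 Conclusion

De-sketching creates a hidden state that carries one client's influence into later rounds. Under the conditions of Corollary 3.3, we determined the resulting noise requirement for SGMM-FFA-LoRA and Fed-SGM in all parameters other than (ε,δ).

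We have not optimized constants, and we make no claim about the experiments in [SGMM], which have q²T < 1. The sharp dependence on (ε,δ), the full threshold for convex losses, and the threshold for SGMM-FlexLoRA remain open.

## References

[SGMM] Anonymous. Sketched Gaussian mechanism on matrix for private federated LoRA. Manuscript under double-blind review.

M. Abadi et al. Deep learning with differential privacy. *CCS*, 2016.

M. S. M. S. Annamalai. It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss. *AISec*, 2024.

R. Atar and O. Zeitouni. Exponential stability for nonlinear filtering. *Ann. Inst. H. Poincaré Probab. Statist.*, 1997.

B. Balle, G. Barthe, M. Gaboardi, and J. Geumlek. Privacy amplification by mixing and diffusion mechanisms. *NeurIPS*, 2019.

J. Blocki, A. Blum, A. Datta, and O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. *FOCS*, 2012.

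J. Bretagnolle and C. Huber. Estimation des densités: risque minimax. *Z. Wahrsch. Verw. Gebiete*, 1979.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.

M. Hellman and T. Cover. Learning with finite memory. *Ann. Math. Statist.*, 1970.

E. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.

Y. Hu, J. Düngler, B. Schölkopf, and A. Sanyal. LoRA and privacy: When random projections help (and when they don't). arXiv:2601.21719, 2026.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

O. Lev, V. Srinivasan, M. Shenfeld, K. Ligett, A. Sekhari, and A. Wilson. The Gaussian mixing mechanism: Rényi differential privacy via Gaussian sketches. arXiv:2505.24603, 2025.

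O. Lev, M. Shenfeld, V. Srinivasan, K. Ligett, and A. Wilson. The fast mixing mechanism for differential privacy. arXiv:2605.30600, 2026.

Q. Li, Z. Chen, and A. Banerjee. Sketched Gaussian mechanism for private federated learning. *NeurIPS*, 2025. arXiv:2509.08195.

C. McDonald and S. Yüksel. Exponential filter stability via Dobrushin's coefficient. *Electron. Commun. Probab.*, 2020.

Y. Sun, Z. Li, Y. Li, and B. Ding. Improving LoRA in privacy-preserving federated learning. arXiv:2403.12313, 2024.

## A Related Work

**Privacy from sketching.** Blocki et al. (2012) showed that a secret Gaussian projection can provide DP. Lev et al. (2025; 2026) give Rényi analyses and faster variants, and Hu et al. (2026) study the Wishart projections that arise in LoRA. The multi-round statements closest to ours are those of Li et al. (2025) and [SGMM].

Sufficiency of the first term of Ψ is essentially the moments-accountant bound (Abadi et al., 2016; Li et al., 2025). Sufficiency of the second comes from composing a one-round sketch bound. To our knowledge, the third term and the matching lower bounds are new.

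**Hidden states and finite memory.** The idea of a nonconvex loss that makes the other records store a test statistic in the iterate is due to Annamalai (2024), for the last iterate of DP-SGD. In our setting no iterate is released, and the state in (2) is clipped and rewritten through a noisy channel in every round. Our random walk is a version of the saturating counter used in finite-memory testing (Hellman & Cover, 1970).

**Mixing and filtering.** Balle et al. (2019) derive privacy amplification from contraction of Markov kernels. Contraction of posteriors is the subject of filter stability (Atar & Zeitouni, 1997). In particular, McDonald and Yüksel (2020) balance a Dobrushin coefficient against the expansion caused by Bayes' rule. We use such a balance along typical transcripts, with a truncated distance that retains the target's 1/N share of the average.

## B Privacy Analysis

We use four standard facts.

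- **Hypercontractivity** (Janson, 1997, Chapter 5). A polynomial V of degree at most two in Gaussian variables satisfies $\|V\|_k\le k\|V\|_2$ for k ≥ 1.
- **Log-Sobolev inequality** (Gross, 1975). If H′ is Gaussian with covariance at most I/b, then $\mathrm{KL}(H\|H')\le\frac1{2b}\mathbb E_H\|\nabla\ln(dH/dH')\|^2$.
- **Bretagnolle–Huber inequality** (1979). $\mathrm{TV}\le\sqrt{1-e^{-\mathrm{KL}}}$.
- **Operator norm** (Davidson & Szarek, 2001). A standard Gaussian b×r matrix has operator norm above √b + √r + t with probability at most $e^{-t^2/2}$.

For V as above with $k\|V\|_2\le1/(2e)$, expanding the exponential gives

$$\|e^V-1\|_k\le\sum_{j\ge1}\frac{(jk\|V\|_2)^j}{j!}\le2ek\|V\|_2\le1.\tag{4}$$

### B.1 Proofs of Lemmas 2.1–2.3

*Proof of Lemma 2.1.* Put v = x − x′. Under $Q_{x'}$, the log-likelihood ratio is the quadratic polynomial ⟨Rv,ξ⟩ − ‖Rv‖²/2. Its L² norm is at most $\|v\|+\frac{\sqrt3}2\|v\|^2\le2\|v\|$. Apply (4). ∎

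*Proof of Lemma 2.2.* Put $G=x^\top x/b$ and $F=I-(I+G)^{-1}$, and define G′ and F′ likewise from x′. The rows of Y are independent N(0, I+G) vectors, so
$$V_x:=\ln\Lambda_x(y)=\tfrac12\langle y^\top y-bI,F\rangle+\tfrac b2\big[\operatorname{tr}F-\ln\det(I+G)\big].$$

The resolvent identity gives ‖F−F′‖ ≤ ‖G−G′‖ ≤ 2√S‖x−x′‖/b. The first term of $V_x-V_{x'}$ has $L^2(P_0)$ norm $\sqrt{b/2}\,\|F-F'\|$. The bracket has gradient $-G(I+G)^{-2}$ in G, whose norm is at most S/b on the convex set {G ⪰ 0, tr G ≤ S/b}. Since S ≤ √b,
$$\|V_x-V_{x'}\|_2\le\big(\sqrt{b/2}+S/2\big)\|G-G'\|\le3\sqrt{S/b}\,\|x-x'\|.$$

Taking x′ = 0 and using (4) gives $\|\Lambda_x\|_{2k}\le2$ for every x in the ball. Finally,
$$|\Lambda_x-\Lambda_{x'}|\le\tfrac12(\Lambda_x+\Lambda_{x'})|V_x-V_{x'}|.$$
By Hölder's inequality and hypercontractivity, the $L^k$ norm of the right side is at most $4k\|V_x-V_{x'}\|_2$. ∎

*Proof of Lemma 2.3.* The density of $H_{x,y}$ is proportional to exp(−b‖R‖²/2 − ‖y−Rx‖²/2). It is Gaussian with covariance at most I/b. Its mean $yx^\top(bI+xx^\top)^{-1}$ has operator norm at most 3.

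Put $M=xx^\top-x'x'^\top$, so that ‖M‖ ≤ 2√b‖x−x′‖. Then
$$\nabla_R\ln(dH_{x,y}/dH_{x',y})=y(x-x')^\top-RM.$$
Under $H_{x,y}$, this has L² norm at most 3√b‖x−x′‖ + 4‖M‖ ≤ 11√b‖x−x′‖. The log-Sobolev inequality gives KL ≤ 61‖x−x′‖² ≤ 244S. Both bounds now follow from the Bretagnolle–Huber inequality. ∎

### B.2 Proof of Theorem 3.1

Set
$$\alpha=1+\Big\lceil\frac{\ln(2e/\delta)}\epsilon\Big\rceil,\qquad u=\alpha^2T,\qquad\epsilon_0=\frac1{2e\sqrt u},\qquad\delta_0=\frac{\delta}{2\alpha T}.$$
We use the following form of the moments accountant.

**Lemma B.1.** Let ℙ and ℙ′ be laws of a sequence of length T, with mutually absolutely continuous conditional laws. Call the empty history good. For each good history choose an event E for the next entry, and call the extended history good if that entry lies in E. Suppose that after each good history the conditional laws P and P′ satisfy
$$P(E^c),\,P'(E^c)\le\delta_0,\qquad\|U\|_{L^k(P')}\le k\epsilon_0\quad(2\le k\le\alpha),$$
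where $U=(dP/dP'-1)\mathbf 1_E$. Then $\mathbb P(A)\le e^\epsilon\mathbb P'(A)+\delta$ for all events A.

*Proof.* We have $\mathbb E_{P'}U=P(E)-P'(E)\le\delta_0$. Since $\binom\alpha k\le(e\alpha/k)^k$,
$$\mathbb E_{P'}[(dP/dP')^\alpha\mathbf 1_E]\le\mathbb E_{P'}(1+U)^\alpha\le1+\alpha\delta_0+\sum_{k\ge2}(e\alpha\epsilon_0)^k\le1+\frac1T.$$
By iteration, L = dℙ/dℙ′ satisfies $\mathbb E_{\mathbb P'}[L^\alpha;\text{good}]\le e$. Hence $\mathbb P(L>e^\epsilon,\text{ good})\le e^{1-(\alpha-1)\epsilon}\le\delta/2$. Also ℙ(not good) ≤ Tδ₀ ≤ δ/2. ∎

We prove privacy under each of the following conditions, where c is a sufficiently small absolute constant:

- **(a)** S ≤ cC²/u;
- **(b)** $S\le c\sqrt{b/u}$;
- **(c)** $S\le c\ln(1+C\sqrt{b/u})$ and S ≤ c ln b.

These cover all S ≤ cΨ(u)/6. Indeed, suppose that (a) and (b) fail for such an S. Then the logarithm is the largest term of Ψ(u), and
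$$2S\le c\ln(1+C\sqrt{b/u})\le c\ln b+cC^2/u<c\ln b+S,$$
which gives (c). Since u ≲ T ln²(e/δ)/ε², the theorem follows.

**Case (a).** Reveal $R_t$ together with $Y_t$. The history then determines $\theta_{t-1}$. The next pair has law P = (1−q)Q⁰ + qQ¹ under D and P′ = (1−q)Q⁰ + qQ² under D′. Here Q⁰ is the law when the target is absent, and it is omitted if q = 1.

Each of Q⁰, Q¹, Q² is a mixture of laws $Q_x$. Couple their inputs by using the same N−1 ordinary clients with the same local randomness. The inputs are then within distance h = 2√S/N of each other.

Condition (a) and q²T ≥ 1 give αh ≤ 2√c. By Lemma 2.1 and joint convexity of $(s,t)\mapsto|s-t|^kt^{1-k}$,
$$\|dQ^i/dP'-1\|_{L^k(P')}\le11kh\qquad(i=1,2,\ k\le\alpha).$$
Therefore $\|dP/dP'-1\|_{L^k(P')}\le22kqh\le44k\sqrt{c/u}\le k\epsilon_0$. Apply Lemma B.1 with E the whole space.

**A common estimate for (b) and (c).** Now the history consists of the $Y_t$ only. Put
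$$p=\lceil\ln(20/\delta_0^2)\rceil,\qquad\eta=33pS/\sqrt b.$$
Note that p ≲ √u and p ≲ ln(2T/(εδ)). Assume η ≤ 1/10; we verify this in each case below.

Fix a history, and let Δ be the TV distance between the conditional laws of the current state under D and D′. Couple the two states optimally. Use the same cohort and the same randomness for ordinary clients. This gives a coupling Γ of the next inputs x and x′.

If the states agree, then x = x′ unless the target is sampled, and in that case ‖x−x′‖ ≤ 2√S/N. Thus

$$\mathbb E_\Gamma\|x-x'\|\le2\sqrt S\,(\Delta+1/C),\qquad\mathbb E_\Gamma\varrho\le(1-\beta)\Delta+16\sqrt S/C.\tag{5}$$

The next output has densities $Z=\mathbb E_\Gamma\Lambda_x$ and $Z'=\mathbb E_\Gamma\Lambda_{x'}$ with respect to $P_0$. Put $\Upsilon=\mathbb E_\Gamma|\Lambda_x-\Lambda_{x'}|$, so that $|Z-Z'|\le\Upsilon$. Lemma 2.2 and Minkowski's inequality give

$$\|\Upsilon\|_{L^k(P_0)}\le24k\frac S{\sqrt b}(\Delta+1/C)\qquad(1\le k\le p).\tag{6}$$

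Let E be the set of outputs y satisfying the five conditions
$$\Upsilon\le2\eta(\Delta+1/C),\qquad|Z-1|\le\eta,\qquad|Z'-1|\le\eta,$$
$$\mathbb E_\Gamma[\varrho\,|\Lambda_x-1|]\le\eta\,\mathbb E_\Gamma\varrho,\qquad\|y\|_{\rm op}\le3\sqrt b.$$

Each fails with $P_0$-probability at most $e^{-p}$. For the first four, apply Markov's inequality to the p-th power, using (6) and $\|\Lambda_x-1\|_{L^p(P_0)}\le\eta/e$. For the last, use r ≤ b and b ≥ 2p.

Both Z and Z′ have $L^2(P_0)$ norm at most 2. By Cauchy–Schwarz, $E^c$ has probability at most $2\sqrt{5e^{-p}}\le\delta_0$ under either dataset.

On E we have $|U|\le\Upsilon/(1-\eta)$ and Z′ ≤ 1+η. Using (6) for k ≤ p, and the first condition of E for k > p, we obtain

$$\|U\|_{L^k(P')}\le100k\frac S{\sqrt b}(\Delta+1/C)\qquad\text{for all }k\ge1.\tag{7}$$

**Case (b).** Here η ≤ 33cp/√u ≤ 1/10. Since Δ ≤ 1, the right side of (7) is at most 200kc/√u ≤ kε₀. Lemma B.1 applies.

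**Case (c).** For small c we have $Se^{244S}\le e^{245S}\le b^{1/6}$. For large c₁ we have $792p\le b^{1/3}$. Together these give η ≤ β/12 < 1/10.

After observing y ∈ E, the posteriors of the current sketch under D and D′ are ν/Z and ν′/Z′, where
$$\nu=\mathbb E_\Gamma[\Lambda_x(y)H_{x,y}],\qquad\nu'=\mathbb E_\Gamma[\Lambda_{x'}(y)H_{x',y}].$$
By Lemma 2.3 and the definition of E,
$$\|\nu-\nu'\|_1\le2\,\mathbb E_\Gamma[\Lambda_x\varrho]+\Upsilon\le2(1+\eta)\mathbb E_\Gamma\varrho+\Upsilon.$$

The new state $R^\top y$ is the same function of the sketch under both datasets. Hence the new distance Δ⁺ satisfies
$$\Delta^+\le\frac{\|\nu-\nu'\|_1+|Z-Z'|}{2Z}\le\frac{(1+\eta)\mathbb E_\Gamma\varrho+\Upsilon}{1-\eta}\le(1-\beta+6\eta)\Delta+\frac{21\sqrt S+1}{C},$$
where the last step uses (5).

The coefficient of Δ is at most 1 − β/2, and initially Δ = 0. By induction, every good history has Δ ≤ (42√S+2)/(βC), and so
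$$\Delta+1/C\le90e^{245S}/C.$$

Put s = S/c. If c ≤ 1/490, then
$$Se^{245S}\le cse^{s/2}\le c(e^s-1)\le cC\sqrt{b/u}.$$
The right side of (7) is therefore at most 9000kc/√u ≤ kε₀, and Lemma B.1 completes the proof. ∎

### B.3 Proof of Theorem 3.2

Adding $\frac1{2\eta_{\rm loc}}\sum_{j\ge2}\|Be_j\|^2$ to each loss sends all columns but the first to zero. The first column follows (2) with r = 1, so we may assume r = 1. Given the past and $x_t$,

$$\|Y_t\|^2\sim(1+\|x_t\|^2/b)\,\chi_b^2.\tag{8}$$

We write o(1) for quantities that tend to zero as K → ∞, uniformly over all parameters satisfying the hypotheses. Put $X=C\sqrt{b/T}$.

**Step 1: cases that need no memory.** Suppose S ≥ b or S ≥ √K·X. Put a² = min{S,b}/4 and v² = min{S/N²,b}/4.

All clients send $ae_1$, except that under D the target sends $(a+Nv)e_1$. These messages have norm at most √S and are produced by quadratic losses.

The variables $\|Y_t\|^2$ are i.i.d. By (8), their means under D and D′ differ by at least 2qav, and their variances are at most 8b + 9qa²v². By Chebyshev's inequality, the midpoint test has errors at most
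$$\frac{8b}{Tq^2a^2v^2}+\frac9{qT}.$$
The quantity 16Tq²a²v²/b equals min{TS/C², q²Tb} if S ≥ b, and S²/X² otherwise. It is at least K in either case, so the errors are o(1).

We may now assume S < b and K ln(1+X) ≤ S < √K·X. For K ≥ 4 this forces X > 2, and hence S ≥ K.

**Step 2: the counter.** Set
$$a=\frac{\sqrt S}4,\qquad\zeta=\frac{\min\{1,a/N\}}{2000},\qquad m=4+\Big\lceil\frac{K^{1/4}\sqrt{b/T}}{Sq\zeta}\Big\rceil,\qquad\omega=\frac\pi m.$$
The hypotheses give qζ√T ≥ √K/8000. For large K they also give qζ ≥ 1/(2000C). It follows that

$$m\le5+\sqrt b<d,\qquad m\le5+X,\qquad m^3e^{-a^2/16}\le(5+X)^3(1+X)^{-K/256}=o(1).\tag{9}$$

For j ∈ {1,…,m}, put j⁺ = min{j+1,m}, j⁻ = max{j−1,1}, and
$$\phi_j=-\cos\big(\omega(j-\tfrac12)\big),\qquad s_j^2=1+a^2(1+\phi_j)/b.$$

Given θ, let j be the first index that maximizes $\theta_i$ over i ≤ m. An ordinary client sends
$$g(\theta)=s_ja\,(e_{j^+}+e_{j^-})+a\sqrt{1+\phi_j}\;e_{m+1}.$$
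The target sends $g(\theta)\pm s_jN\zeta(e_{j^+}-e_{j^-})$, with the plus sign under D and the minus sign under D′. Since Nζ ≤ a and $s_j^2\le9/8$, all messages have squared norm at most S. Step 6 realizes these maps by smooth losses.

Let $J_t$ be the index decoded from $\theta_t$. When $J_{t-1}=j$,

$$Y_t=s_j\big[(a+z)R_te_{j^+}+(a-z)R_te_{j^-}+\xi'\big].\tag{10}$$

Here z = ±ζ if the target is sampled, and z = 0 otherwise. The vector $\xi'=(\xi_t+a\sqrt{1+\phi_j}\,R_te_{m+1})/s_j$ is standard Gaussian and independent of the first m columns of $R_t$.

The factor $s_j$ does not affect decoding. By exchangeability of the columns, $(J_t)$ is therefore a Markov chain. Under D it moves to j⁺ with probability p₊, to j⁻ with probability p₋, and to each other state with probability p₀. These three numbers do not depend on j. Under D′, p₊ and p₋ are exchanged.

**Step 3: transition probabilities.** We claim that, for large K,

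$$p_0\le e^{-a^2/16},\qquad q\zeta/8\le\iota:=p_+-p_-\le32q\zeta.\tag{11}$$

Relabel j⁺ and j⁻ as 1 and 2. By (10), it suffices to consider Y = Rx + ξ with $x=(a+z,a-z,0,\dots,0)\in\mathbb R^m$ and z ∈ {0,ζ}. Note that ‖x‖² ≤ b/4. Gaussian conditioning shows that, given Y,
$$\vartheta:=\frac{\sqrt b\,R^\top Y}{\|Y\|}\sim N\Big(hx,\ I-\frac{xx^\top}{b+\|x\|^2}\Big),\qquad h=\frac{\sqrt b\,\|Y\|}{b+\|x\|^2}.$$
Moreover $h^2\sim\chi_b^2/(b+\|x\|^2)$.

The difference ϑ₁−ϑ₃ has conditional mean at least ha and conditional variance at most 2. Thus
$$\mathbb P(\vartheta_3\ge\vartheta_1)\le\mathbb Ee^{-h^2a^2/4}\le\Big(1+\frac{a^2}{4b}\Big)^{-b/2}\le e^{-a^2/16},$$
which bounds p₀.

When z = ζ, the difference ϑ₁−ϑ₂ has conditional mean 2hζ and conditional variance at most 2. Also ℙ(h ≥ 1/2) ≥ 1/2. With Φ the standard normal distribution function,
$$\mathbb E_\zeta\operatorname{sign}(\vartheta_1-\vartheta_2)\ge\tfrac12\big(2\Phi(\zeta/\sqrt2)-1\big)\ge\zeta/4.$$

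Let J be the decoded index. Put V = 𝟏{J=1} − 𝟏{J=2} and V′ = sign(ϑ₁−ϑ₂) − V. By symmetry, both have mean zero when z = 0. Almost surely |V′| ≤ 𝟏{J≥3}.

By Lemma 2.1, the likelihood ratio of z = ζ to z = 0 is within 32ζ of 1 in L². Cauchy–Schwarz and (9) give
$$|\mathbb E_\zeta V|\le32\zeta,\qquad|\mathbb E_\zeta V'|\le32\zeta\sqrt{me^{-a^2/16}}\le\zeta/8.$$
Since $\iota=q\,\mathbb E_\zeta V$, this proves (11).

Combining (9), (11), the definition of m and $S\ge K\sqrt{b/T}$, we get for large K

$$mp_0\le m^{-2},\qquad\frac{K^{1/4}\sqrt{b/T}}{8S}\le\iota m\le\frac1{10},\qquad\iota\sqrt T\to\infty.\tag{12}$$

In particular ω√T → ∞.

**Step 4: the counter magnifies the tilt.** Work under D. For n = 1, 2, put $f_n(j)=-\cos(n\omega(j-\frac12))$. These functions sum to zero over {1,…,m}, and they satisfy $f_n(0)=f_n(1)$ and $f_n(m+1)=f_n(m)$. Hence
$$\begin{aligned}\mathbb E[f_n(J_{t+1})\mid J_t=j]&=(p_+-p_0)f_n(j+1)+(p_--p_0)f_n(j-1)\\&=(1-\lambda_n)f_n(j)+\iota\sin(n\omega)\sin\big(n\omega(j-\tfrac12)\big),\end{aligned}$$
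where $\lambda_n=1-(1-mp_0)\cos(n\omega)$. Since m ≥ 4, we have 0 < λ₁ ≤ ω² and λ₂ ≥ 4ω²/3.

Summing over 0 ≤ t < T gives

$$\lambda_n\sum_tf_n(J_t)=\iota\sin(n\omega)\sum_t\sin\big(n\omega(J_t-\tfrac12)\big)+\mathrm{Err}_n.\tag{13}$$

Here $\mathrm{Err}_n$ is $f_n(J_0)-f_n(J_T)$ plus a martingale sum whose increments have variance at most n²ω² + 4mp₀ ≤ 5ω². Its L² norm is thus at most 3ω√T for large K. By (12), with probability 1 − o(1), both error terms have absolute value at most ιωT/20. We work on this event.

For n = 2, (13) gives $|\sum_tf_2(J_t)|\le2\iota T/\omega\le T/10$. Put $\psi_j=\sin(\omega(j-\frac12))\in[0,1]$. Since $f_2(j)=2\psi_j^2-1$,
$$\sum_t\psi_{J_t}\ge\sum_t\psi_{J_t}^2\ge0.45\,T.$$
For n = 1, using sin ω ≥ 0.9ω, the right side of (13) is therefore at least ιωT/3. Thus

$$\sum_{t<T}\phi_{J_t}\ge\iota mT/10.\tag{14}$$

Under D′, the same argument with −ι in place of ι shows that this sum is at most −ιmT/10 with probability 1 − o(1).

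**Step 5: the observer reads the counter.** Put $\bar b=b+2a^2+2q\zeta^2$. By (8) and (10), under either dataset, $\|Y_t\|^2$ has conditional mean $\bar b\,s_{J_{t-1}}^2$ and conditional variance at most 20b, given all earlier rounds. Therefore
$$\mathcal E-\bar bT\Big(1+\frac{a^2}b\Big)=\frac{\bar b\,a^2}b\sum_{t<T}\phi_{J_t}+M,\qquad\mathbb EM^2\le20bT.$$

By (12) and Step 4, with probability 1 − o(1) the first term on the right has magnitude at least $K^{1/4}\sqrt{bT}/1280$. It is then positive under D and negative under D′. By Chebyshev's inequality, the sign of the left side identifies the dataset with error o(1).

**Step 6: smooth losses.** Each of the three client maps has a constant nonzero value $v_j$ on the open cone $U_j$ where j is the unique maximizing index. These values are distinct, and the map sends 0 to $v_1$.

The input $x_t$ takes finitely many values, and for each of them $\theta_t$ has a density. We can therefore choose compact sets $F_j\subset U_j$, avoiding the values of all three maps, such that $\theta_t\in\bigcup_jF_j$ with conditional probability at least 1 − γ/(2T).

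For each map, a partition of unity gives a smooth nonnegative loss that equals $\|\theta-v_j\|^2/(2\eta_{\rm loc})$ near $F_j\cup\{v_j\}$, and equals $\|\theta-v_1\|^2/(2\eta_{\rm loc})$ near 0. From $F_j$ or from 0, the first gradient step reaches the prescribed value, and later steps stay there.

Training with these losses agrees with the process analyzed above except with probability γ/2. Choose K so that the o(1) errors total at most γ/2. ∎

### B.4 Proof of Theorem 3.4

**Privacy.** Case (a) of Appendix B.2 uses only that the revealed pairs $(R_t,Y_t)$ determine the state. Case (b) uses only Δ ≤ 1. Both hold for (3), and together they cover S ≤ cΨ₀(u)/2.

**Attack.** Translate so that θ₀ = 0. Put a² = min{S,b} and v² = min{S/N²,b}, so that v ≤ a. The target always sends $\pm Nve_1$, with the plus sign under D. An ordinary client sends $ae_2$ if the first coordinate of θ is positive, and sends 0 otherwise. Thus $\|x_t\|^2\le2b$.

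Given $x_t$, the variable $\langle R_te_1,Y_t\rangle$ has mean $(x_t)_1$ and variance $1+(\|x_t\|^2+(x_t)_1^2)/b\le4$. The increments of $(\theta_t)_1/\lambda$ therefore have conditional mean ±qv and conditional variance at most 4 + qv².

We have q²v²T = min{ST/C², q²Tb} ≥ K. By Chebyshev's inequality, $(\theta_t)_1$ fails to have the sign of its drift with probability at most 5T/(Kt). So the fraction of rounds that start with a positive first coordinate tends in probability to 1 under D, and to 0 under D′.

By (8), the conditional mean of $\|Y_t\|^2$ is
$$b+qv^2+\bar a^2\,\mathbf 1\{(\theta_{t-1})_1>0\},\qquad\bar a^2=a^2\,\mathbb E(1-I_t/N)^2\ge a^2(1-1/C)^2\ge a^2/4,$$
where $I_t$ indicates that the target is sampled. Its conditional variance is at most 18b + 4a⁴.

Since Ta⁴/b = min{TS²/b, Tb} ≥ K² and T ≥ K, the martingale part of 𝓔/T has variance o(a⁴). Thresholding 𝓔/T at $b+qv^2+\bar a^2/2$ therefore has error o(1).

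It remains to realize the messages. The target's message comes from a linear loss. For ordinary clients, take a suitable multiple of $\langle\theta,e_2\rangle\,\chi(\langle\theta,e_1\rangle)$, where χ is smooth, vanishes on (−∞,0], and equals 1 on [ρ,∞). Outside the strip $0<\langle\theta,e_1\rangle<\rho$, local training leaves the first coordinate fixed and produces the prescribed message. The probability that the process enters this strip within T rounds tends to zero as ρ → 0. ∎
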